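# SGD IS OPTIMAL AMONG VARIANCE-REDUCED METHODS FOR NOISELESS GAUSSIAN LEAST SQUARES: AN EXACT COMPARISON WITH SVRG

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic variance reduced gradient (SVRG) spends part of its budget on a large snapshot batch, which stochastic gradient descent (SGD) could spend on larger minibatches. An earlier study compared the two on streaming Gaussian least squares by deriving second-moment recursions and simulating them. We show that its SVRG recursion misses the correlation caused by reusing the snapshot batch, and we give the exact recursion for every input distribution with finite fourth moments. We then compare the algorithms by proof. For Gaussian inputs without label noise, constant-batch SGD has exactly the best mean-square contraction rate in a class of methods that contains SVRG, loopless SVRG, SARAH, PAGE and non-adaptive STORM. This holds for every covariance, constant learning rate, sample budget and finite horizon, and it fails for some non-Gaussian inputs. With label noise and learning rate at most $1/\lambda_{\max}$, the long-run advantage of SVRG is reversed at equal computational cost once both methods average their iterates. At every finite horizon, periodically averaged SGD matches any stable SVRG in each eigendirection, at no more than six times the cost.

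## 1 INTRODUCTION

Control variates give SVRG (Johnson & Zhang, 2013) a linear rate on strongly convex finite sums, yet they have brought little benefit in neural network training (Defazio & Bottou, 2019). The paper *A Non-asymptotic Comparison of SVRG and SGD: Tradeoffs between Compute and Speed*, cited below as [NAC], examines this gap in a least squares model with fresh Gaussian samples. Its main result, Theorem 4, is a formula for the second moment of SVRG across one outer loop. Simulating the formula leads to two conclusions: SGD is faster when the labels are exact, and SVRG eventually wins when they are noisy.

Two problems remain. First, the derivation treats the snapshot batch as independent of the inner iterates, although those iterates are computed from it. Second, simulations on one spectrum cannot rule out that another spectrum, another division of the budget, or another control variate changes the ranking. We address both problems with the following results.

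- **Exact dynamics.** We derive the second moment of SVRG at every iteration, without a Gaussian assumption (Lemma 2). In the Gaussian case we isolate the term missing from [NAC], which changes the limiting excess loss at small learning rates by a factor equal to the loop length (Theorem 3, Corollary 4).

- **Optimality of SGD without label noise.** Our main result is a finite-horizon lower bound for all linear methods that track gradient descent and use each sample in one matrix-vector product. SGD attains it with equality (Theorem 7). In particular, SGD has a strictly better rate than SVRG at equal cost on every Gaussian instance (Corollary 8). Some condition on the inputs is necessary (Proposition 9).

- **Comparisons with label noise.** Averaged SGD has a strictly smaller asymptotic loss than averaged SVRG at equal cost (Theorem 10). At constant-factor cost, a comparison holds for all horizons, initial points and noise levels (Theorem 11).

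### 1.1 RELATED WORKS

**Stochastic variance reduction methods.** SVRG with a sampled snapshot gradient was analyzed through upper bounds by Frostig et al. (2015) and Lei & Jordan (2017). Related estimators include loopless SVRG (Kovalev et al., 2020), SARAH (Nguyen et al., 2017), STORM (Cutkosky & Orabona, 2019) and PAGE (Li et al., 2021). Jiang & Pananjady (2026) show that variance reduction can outperform averaged SGD at finite sample sizes under general multiplicative noise. For finite sums with an exact snapshot gradient, Kahale (2020) and Jin et al. (2022) split the SVRG iterate on quadratics into its mean and its fluctuation, and the latter give conditions under which it has less variance than SGD. Lemma 2 uses the same kind of split.

**Dynamics of SGD and quadratic models.** Second-moment operators are a standard tool for constant-step SGD and its averages (Défossez & Bach, 2015; Jain et al., 2018), and our SGD upper bounds follow this approach. Morwani et al. (2026) bound the spectral radii of such operators for momentum methods. Zou et al. (2021) and Wu et al. (2025) compare SGD, gradient descent and ridge regression instance by instance. We take the same viewpoint for variance reduction.

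**Interpolation.** The closest comparison, apart from [NAC], is that of Ma et al. (2018). They prove that SGD converges linearly under interpolation and observe that its guarantee competes with those of variance-reduced methods. That is a comparison of upper bounds. We know of no earlier lower bound that orders the actual rates on every Gaussian instance.

Our proof uses several classical ideas. Its order-by-order Cauchy–Schwarz step is in the spirit of the minimum-variance property of symmetric estimators (Halmos, 1946). It also uses Maclaurin's inequality, the Schur test, and a Perron-weighted geometric mean of the kind studied by Friedland & Karlin (1975).

## 2 PRELIMINARY

### 2.1 NOTATIONS

Inequalities between vectors are entrywise, and $\mathrm{spr}$ denotes the spectral radius. The learning rate $\alpha>0$ is constant. SGD uses a fresh minibatch of size $B$ at each step.

Every $T$ steps, SVRG stores the current iterate $\theta^{(mT)}$ and computes its average gradient $\bar g$ on $N$ fresh samples. For $0\le t<T$ it then sets

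$$\theta^{(mT+t+1)}=\theta^{(mT+t)}-\alpha\big(\hat g(\theta^{(mT+t)})-\hat g(\theta^{(mT)})+\bar g\big),\tag{1}$$

where $\hat g$ is the average gradient on a fresh minibatch of size $b$. The same $\bar g$ is used throughout the loop.

Two batch sizes describe the budget of SVRG:

$$B_c=\frac NT+2b,\qquad B_s=\frac{N+(T-1)b}{T}.$$

The first counts gradient evaluations per step and is the cost measure of [NAC]. The second counts the samples that affect the iterates, since the minibatch cancels at $t=0$. Note that $B_c>B_s+1$. When we speak of equal cost, we take $B=B_c$ and assume that it is an integer.

### 2.2 THE NOISY LEAST SQUARES REGRESSION MODEL

Samples are i.i.d. with $y=x^\top\theta^*+\epsilon$. The input $x\in\mathbb R^d$ has finite fourth moments. The noise $\epsilon$ is independent of $x$, with mean zero and variance $\sigma^2$.

After a translation and a rotation, $\theta^*=0$ and $\Sigma=\mathbb E[xx^\top]$ is diagonal. We assume that its diagonal $\lambda=(\lambda_1,\dots,\lambda_d)^\top$ is positive. A sample gradient of the squared loss is $xx^\top\theta-x\epsilon$. The initial point may be random, provided it is square integrable and independent of the samples. "Gaussian inputs" means $x\sim\mathcal N(0,\Sigma)$.

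### 2.3 THE DYNAMICS OF SGD

**Definition 1** (Moments and operators). *For a random vector $\theta$ and a symmetric matrix $A$, let*

$$\mathrm M(\theta)=\mathbb E[\theta\theta^\top],\qquad \mathbf m(\theta)=\mathrm{diag}\,\mathrm M(\theta),\qquad \mathrm C(A)=\mathbb E[(xx^\top-\Sigma)A(xx^\top-\Sigma)].$$

*The expected excess loss is $\mathcal E(\theta)=\frac12\lambda^\top\mathbf m(\theta)$. We also write*

$$P=I-\alpha\Sigma,\qquad p_i=1-\alpha\lambda_i,\qquad S_t=\alpha\sum_{k=0}^{t-1}P^k=\Sigma^{-1}(I-P^t).$$

For Gaussian inputs, Isserlis' formula gives $\mathrm C(A)=\Sigma A\Sigma+\mathrm{tr}(\Sigma A)\Sigma$. Hence

$$\mathrm{diag}\,\mathrm C(A)=K\,\mathrm{diag}A,\qquad K=\Sigma^2+\lambda\lambda^\top.\tag{2}$$

SGD then obeys the known recursion ([NAC], Theorem 2)

$$\mathbf m(\theta^{(t+1)})=R_B\,\mathbf m(\theta^{(t)})+\frac{\alpha^2\sigma^2}{B}\lambda,\qquad R_B=P^2+\frac{\alpha^2}{B}K.\tag{3}$$

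For every real $B>0$, the matrix $R_B$ is symmetric with nonnegative entries. We write $\rho_B=\mathrm{spr}(R_B)$ for the decay rate of SGD.

## 3 THE DYNAMICS OF SVRG

The sampling error in $\bar g$ is the same at every inner step. Its contributions must therefore be summed before they are squared.

**Lemma 2.** *For any input distribution as in Section 2.2, put*

$$M=\mathrm M(\theta^{(mT)}),\qquad \Gamma=\mathrm C(M)+\sigma^2\Sigma,\qquad \mathcal R(A)=PAP+\frac{\alpha^2}{b}\mathrm C(A).$$

*For $0\le t\le T$, SVRG satisfies*

$$\mathrm M(\theta^{(mT+t)})=\underbrace{P^tMP^t}_{\text{gradient descent}}+\underbrace{\frac1N S_t\Gamma S_t}_{\text{snapshot noise}}+\underbrace{\frac{\alpha^2}{b}\sum_{k=0}^{t-1}\mathcal R^{t-1-k}\Big(\mathrm C\big(S_k(\Sigma M\Sigma+\Gamma/N)S_k\big)\Big)}_{\text{inner-loop noise}}.$$

**Theorem 3** (SVRG Dynamics). *For Gaussian inputs and $0\le t\le T$,*

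$$\mathbf m(\theta^{(mT+t)})=\Lambda_t\,\mathbf m(\theta^{(mT)})+\frac{\sigma^2}{N}W_t\lambda,\qquad \Lambda_t=P^{2t}+U_t\Sigma^2+\frac1NW_tK,\tag{4}$$

*where*

$$U_t=\frac{\alpha^2}{b}\sum_{k=0}^{t-1}R_b^{t-1-k}KS_k^2,\qquad W_t=S_t^2+U_t=\sum_{k=0}^{t-1}R_b^{t-1-k}\big(\alpha^2I+2\alpha PS_k\big).\tag{5}$$

*The same formulas hold for any inputs and any matrix $K$ such that $\mathrm{diag}\,\mathrm C(A)=K\,\mathrm{diag}A$ for all symmetric $A$.*

Theorem 4 of [NAC] is Eq. 4 at $t=T$ with the term $2\alpha PS_k$ deleted from $W_T$ (see Appendix B). A small example shows that the term is needed. Take $d=1$, $T=2$ and $\theta^{(0)}=0$. Then $\theta^{(2)}=-\alpha(2-\alpha H)\bar g$, where $H$ is the mean of $x^2$ over the second minibatch. Thus

$$\mathbf m(\theta^{(2)})=\frac{\alpha^2\sigma^2\lambda}{N}\Big((1+p)^2+\frac{2\alpha^2\lambda^2}{b}\Big),$$

whereas the earlier formula has $1+p^2$ in place of $(1+p)^2$.

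We call SVRG *stable* if $\mathrm{spr}(\Lambda_T)<1$.

**Corollary 4** (Limiting Loss). *Fix Gaussian inputs and $N,b,T,B$. As $\alpha\to0$,*

$$\lim_{m\to\infty}\mathcal E(\theta_{\rm SVRG}^{(mT)})=\frac{\alpha\sigma^2T\,\mathrm{tr}\Sigma}{4N}+O(\alpha^2),\qquad \lim_{t\to\infty}\mathcal E(\theta_{\rm SGD}^{(t)})=\frac{\alpha\sigma^2\,\mathrm{tr}\Sigma}{4B}+O(\alpha^2).$$

The earlier formula gives the first limit without the factor $T$. Since $B_c>N/T$, SVRG in fact has the higher limiting loss at equal cost when $\sigma>0$ and the common learning rate is small.

## 4 COMPARING SVRG AND SGD

### 4.1 THE COMPARISON WITHOUT LABEL NOISE

On least squares, any linear combination of gradients of one sample takes a single matrix-vector product. The usual control variates therefore fit a common form.

**Definition 5** (Linear method). *At each of $t$ steps, a linear method draws a finite set of fresh samples. Sample $j$ returns the answer*

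$$a_j=x_jx_j^\top q_j-s_jx_j\epsilon_j.$$

*Here $s_j$ is a scalar, and the query $q_j$ is a linear combination of $\theta^{(0)}$ and answers from earlier steps. The output $\theta^{(t)}$ is a linear combination of $\theta^{(0)}$ and all answers. The batch sizes and scalar coefficients are arbitrary. They may be random, but must be independent of the samples and of $\theta^{(0)}$.*

*The method **tracks gradient descent** if, for every $h\in\mathbb R$, replacing each answer $a_j$ by $hq_j$ makes the output $(1-\alpha h)^t\theta^{(0)}$.*

SVRG queries $\theta^{(mT)}$ with $s_j=1$ on the snapshot batch, and $\theta^{(mT+t)}-\theta^{(mT)}$ with $s_j=0$ on the inner batches. SARAH queries differences of consecutive iterates. STORM queries $\theta^{(k)}-c_k\theta^{(k-1)}$, for which we take prescribed coefficients $c_k$. PAGE and loopless SVRG refresh at random times. Each of these estimators equals the true gradient when all sample gradients are exact, so each method tracks gradient descent. So does SGD with any batch size schedule.

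Our lower bound needs only the following property of the inputs.

**Assumption 6.** *There is a symmetric positive semidefinite matrix $K$, with nonnegative entries and positive diagonal, such that $\mathrm{diag}\,\mathrm C(A)\ge K\,\mathrm{diag}A$ for all $A\succeq0$.*

Gaussian inputs satisfy it with equality, by Eq. 2. So do inputs with independent centered coordinates of kurtosis $\kappa_i\ge2$, for which $K=\lambda\lambda^\top+\mathrm{Diag}((\kappa_i-2)\lambda_i^2)$. Under this assumption, $R_B$ and $\rho_B$ are defined using its matrix $K$.

**Theorem 7** (Optimality of SGD). *Let $\sigma=0$, let Assumption 6 hold, and fix real numbers $\alpha,B>0$. Let $w\ge0$ be a unit eigenvector of $R_B$ for the eigenvalue $\rho_B$, and put*

$$\Phi(\mathbf m)=\prod_{i:\,w_i>0}\mathbf m_i^{\,w_i^2}.$$

*For every $t\ge1$, every $t$-step linear method that tracks gradient descent and draws at most $tB$ samples in expectation satisfies*

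$$\Phi\big(\mathbf m(\theta^{(t)})\big)\ \ge\ \rho_B^{\,t}\,\Phi\big(\mathbf m(\theta^{(0)})\big).\tag{6}$$

*Consequently,*

$$\mathcal E(\theta^{(t)})\ \ge\ \frac{\rho_B^{\,t}}2\prod_{i:\,w_i>0}\Big(\frac{\lambda_i\mathbf m_i(\theta^{(0)})}{w_i^2}\Big)^{w_i^2}.\tag{7}$$

*If Assumption 6 holds with equality and $B$ is an integer, then SGD with batch size $B$ satisfies*

$$\mathcal E(\theta^{(t)})\le\tfrac12\|\lambda\|_2\,\|\mathbf m(\theta^{(0)})\|_2\,\rho_B^{\,t},$$

*and it attains equality in Eq. 6 for all $t$ when $\mathbf m(\theta^{(0)})=w$.*

The prefactor in Eq. 7 depends on neither the method nor the horizon. Thus no choice of control variate, refresh rule or batch schedule in this class improves on the rate of constant-batch SGD, even if it is tuned to $\Sigma$ and $t$.

**Corollary 8** (SGD Is Faster than SVRG). *For Gaussian inputs and all $\alpha,N,b,T$,*

$$\mathrm{spr}(\Lambda_T)\ \ge\ (\rho_{B_s})^T\ >\ (\rho_B)^T\qquad\text{for every }B>B_s.$$

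*The first inequality is an equality when $T=1$. If $\sigma=0$, $B>B_s$ is an integer, and both methods start at the same nonzero point, then $\mathcal E(\theta^{(mT)}_{\rm SGD})/\mathcal E(\theta^{(mT)}_{\rm SVRG})\to0$ geometrically in $m$.*

The corollary holds at each learning rate, so the best rate of tuned SGD is at least as good as that of tuned SVRG. It also requires only $B>B_s$. The ranking would therefore persist if the second gradient evaluation in Eq. 1 were free.

Interpolation alone does not imply the conclusion.

**Proposition 9.** *Let $x=(r_1,\sqrt\eta\,r_2)$ with independent uniform signs $r_1,r_2$. Take $\alpha=1$, $b=1$ and $N=T=30$, so that $B_c=3$. For all sufficiently small $\eta>0$, the second-moment matrices of SVRG and SGD satisfy $\mathrm{spr}(\Lambda_T)<(\rho_{B_c})^T<1$.*

### 4.2 THE COMPARISON WITH LABEL NOISE

In this subsection the inputs are Gaussian and $\alpha\le1/\lambda_{\max}$. Define

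$$h_i=\frac{\alpha\lambda_i}{2-\alpha\lambda_i}=\frac{\alpha^2\lambda_i^2}{1-p_i^2}\le1,\qquad \tau=\sum_{i=1}^dh_i.$$

The crossing of loss curves reported in [NAC] concerns last iterates. Once both methods report the average $\bar\theta^{(t)}=\frac1t\sum_{k=1}^t\theta^{(k)}$, their long-run ranking is the same as without noise.

**Theorem 10** (Averaged Iterates). *Let $\sigma>0$ and let SVRG be stable. Then $\tau<B_s$. For SGD with the same learning rate and any integer $B>B_s+1$, and in particular at equal cost,*

$$\lim_{t\to\infty}t\,\mathcal E(\bar\theta^{(t)}_{\rm SGD})\ \le\ \frac{d\sigma^2}{2(B-1-\tau)}\ <\ \frac{d\sigma^2}{2(B_s-\tau)}\ \le\ \liminf_{t\to\infty}t\,\mathcal E(\bar\theta^{(t)}_{\rm SVRG}).$$

For finite horizons we use restarts from an average, a device familiar from Hazan & Kale (2014). One *round* of periodically averaged SGD takes $2T-1$ steps with learning rate $\alpha$. It then moves to the mean of iterates $T,\dots,2T-1$ of that round.

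**Theorem 11** (Every Finite Horizon). *Let $\hat\theta_m$ be the result of $m$ rounds with batch size $B'=\lceil 2N/T+\tau+2\rceil$. For every $\sigma\ge0$, every common initial point and every $m$,*

$$\mathbf m(\hat\theta_m)\le\mathbf m(\theta^{(mT)}_{\rm SVRG}),\qquad\text{and hence}\qquad \mathcal E(\hat\theta_m)\le\mathcal E(\theta^{(mT)}_{\rm SVRG}).$$

*If SVRG is stable, a round uses at most $6(N+2bT)$ gradient evaluations.*

## 5 DISCUSSION

In noiseless streaming Gaussian regression, spreading the samples evenly over plain SGD steps gives the best rate among the methods of Definition 5 that track gradient descent. With label noise, iterate averaging recovers what SVRG gains from its snapshot. It does so at equal cost asymptotically, and at constant-factor cost for every horizon.

The equal-cost results compare rates and asymptotic constants; they do not order the two loss curves at every iteration. We have not optimized the factor six in Theorem 11. Like the theory in [NAC], ours concerns fresh samples, so it does not cover repeated passes over a finite dataset. Momentum and varying learning rates change the underlying deterministic method and lie outside Theorem 7.

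## REFERENCES

[NAC] A non-asymptotic comparison of SVRG and SGD: Tradeoffs between compute and speed. Manuscript.

A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.

A. Defazio and L. Bottou. On the ineffectiveness of variance reduced optimization for deep learning. *NeurIPS*, 2019.

A. Défossez and F. Bach. Averaged least-mean-squares: Bias-variance trade-offs and optimal sampling distributions. *AISTATS*, 2015.

S. Friedland and S. Karlin. Some inequalities for the spectral radius of non-negative matrices and applications. *Duke Math. J.*, 1975.

R. Frostig, R. Ge, S. Kakade, and A. Sidford. Competing with the empirical risk minimizer in a single pass. *COLT*, 2015.

P. Halmos. The theory of unbiased estimation. *Ann. Math. Statist.*, 1946.

G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 1952.

E. Hazan and S. Kale. Beyond the regret minimization barrier: Optimal algorithms for stochastic strongly-convex optimization. *JMLR*, 2014.

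P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford. Parallelizing stochastic gradient descent for least squares regression: Mini-batching, averaging, and model misspecification. *JMLR*, 2018.

L. Jiang and A. Pananjady. Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.

B. Jin, Z. Zhou, and J. Zou. An analysis of stochastic variance reduced gradient for linear inverse problems. *Inverse Problems*, 2022.

R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

N. Kahale. Improved SVRG for quadratic functions. arXiv:2006.01017, 2020.

D. Kovalev, S. Horváth, and P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. *ALT*, 2020.

L. Lei and M. Jordan. Less than a single pass: Stochastically controlled stochastic gradient. *AISTATS*, 2017.

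Z. Li, H. Bao, X. Zhang, and P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.

S. Ma, R. Bassily, and M. Belkin. The power of interpolation: Understanding the effectiveness of SGD in modern over-parametrized learning. *ICML*, 2018.

D. Morwani, A. Meterez, P. Nair, and S. Kakade. Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179, 2026.

L. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

J. Wu, P. Bartlett, S. Kakade, J. Lee, and B. Yu. Risk comparisons in linear regression: Implicit regularization dominates explicit regularization. arXiv:2509.17251, 2025.

D. Zou, J. Wu, V. Braverman, Q. Gu, D. Foster, and S. Kakade. The benefits of implicit regularization from SGD in least squares problems. *NeurIPS*, 2021.

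## A LEMMAS ABOUT EFFECTIVE BATCH SIZES

We assign each coordinate an effective batch size. Lemma 12 shows that a coordinate contracts no faster than scalar SGD with that batch size. Lemma 13 limits how much one sample can contribute to all coordinates together.

Let Assumption 6 hold, with any $\sigma\ge0$. Consider a $t$-step linear method that tracks gradient descent and has deterministic coefficients and batch sizes. For each sample $j$, put

$$\xi_j=a_j-\Sigma q_j,\qquad \mu_j=\mathbf m(q_j),\qquad v_j=\mathbf m(\xi_j).$$

Sample $j$ is independent of $q_j$, so

$$v_j=\mathrm{diag}\,\mathrm C(\mathrm M(q_j))+s_j^2\sigma^2\lambda\ \ge\ K\mu_j+s_j^2\sigma^2\lambda.\tag{8}$$

In particular, $\mu_{j,i}>0$ implies $v_{j,i}>0$. Define

$$\beta_{j,i}=\begin{cases}\mu_{j,i}/v_{j,i},&\mu_{j,i}>0,\\0,&\mu_{j,i}=0,\end{cases}\qquad\qquad \bar\beta_i=\frac1t\sum_j\beta_{j,i}.$$

**Lemma 12** (One Coordinate). *If $\mathbf m_i(\theta^{(0)})>0$, then $\bar\beta_i>0$ and*

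$$\mathbf m_i(\theta^{(t)})\ge\Big(p_i^2+\frac{\alpha^2}{\bar\beta_i}\Big)^t\,\mathbf m_i(\theta^{(0)}).$$

*Proof.* We work in coordinate $i$ and drop that index. Write $l\prec j$ if sample $l$ is drawn at an earlier step than sample $j$. Treat the output as an extra query $q_*=\theta^{(t)}$, with $l\prec *$ for every sample $l$. Put $\mu_0=\mathbb E(\theta^{(0)})^2$ and $\mu_*=\mathbb Eq_*^2$.

Substituting $a_l=\lambda q_l+\xi_l$ step by step gives deterministic coefficients with

$$q_j=c_{j0}\theta^{(0)}+\sum_{l\prec j}c_{jl}\xi_l.\tag{9}$$

This identity is algebraic, so it holds whatever values the $\xi_l$ take.

The variable $\xi_j$ has mean zero given $\theta^{(0)}$ and all other samples drawn no later than $j$. Hence $\theta^{(0)}$ and the $\xi_j$ are pairwise orthogonal in $L^2$, and

$$\mu_j=c_{j0}^2\mu_0+\sum_{l\prec j}c_{jl}^2v_l.\tag{10}$$

For a chain of samples $\pi=(j_1\prec\dots\prec j_k)$, define

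$$c_\pi=c_{j_10}\,c_{j_2j_1}\cdots c_{*j_k},\qquad \beta_\pi=\beta_{j_1}\cdots\beta_{j_k}.$$

The empty chain has $c_\pi=c_{*0}$ and $\beta_\pi=1$.

Suppose $c_\pi\ne0$. Eqs. 8 and 10 show, by induction along the chain, that each of its samples has $\mu_j>0$ and $v_j>0$. Thus $\beta_\pi>0$. Now discard from Eq. 10 the terms with $\mu_l=0$, substitute $v_l=\mu_l/\beta_l$ in the others, and expand recursively. This gives

$$\mu_*\ge\mu_0\sum_{\pi:\,c_\pi\neq0}\frac{c_\pi^2}{\beta_\pi}.\tag{11}$$

Next, set $\xi_l=zq_l$ in Eq. 9 for a real number $z$. This replaces every answer by $(\lambda+z)q_l$. Since the method tracks gradient descent, $\sum_\pi c_\pi z^{|\pi|}=(p-\alpha z)^t$ for all $z$. Comparing coefficients gives

$$\sum_{|\pi|=k}c_\pi=\binom tk p^{t-k}(-\alpha)^k,\qquad 0\le k\le t.\tag{12}$$

The case $k=t$ shows that some nonempty chain has $c_\pi\ne0$. Hence $\bar\beta>0$.

Let $b_s$ be the sum of the $\beta_j$ over the samples of step $s$, so that $\bar\beta$ is the mean of $b_1,\dots,b_t$. A chain contains at most one sample from each step. Therefore

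$$\sum_{|\pi|=k}\beta_\pi=\sum_{s_1<\dots<s_k}b_{s_1}\cdots b_{s_k}\le\binom tk\bar\beta^{\,k},\tag{13}$$

where the last step is Maclaurin's inequality for nonnegative numbers (Hardy et al., 1952, Theorem 52). By Cauchy–Schwarz, Eqs. 12 and 13 yield

$$\sum_{|\pi|=k,\ c_\pi\ne0}\frac{c_\pi^2}{\beta_\pi}\ \ge\ \frac{\big(\sum_{|\pi|=k}c_\pi\big)^2}{\binom tk\bar\beta^{\,k}}=\binom tk p^{2(t-k)}\Big(\frac{\alpha^2}{\bar\beta}\Big)^k.$$

Summing over $k$ and using Eq. 11 proves the lemma. $\square$

**Lemma 13** (One Sample). *Let $K$ be as in Assumption 6. For every vector $\mu\ge0$ and every $w\in\mathbb R^d$,*

$$\sum_{i:\,\mu_i>0}\frac{\mu_i}{(K\mu)_i}(Kw)_i^2\le w^\top Kw.$$

*Proof.* Call the left side $X$. Set $u_i=\mu_i(Kw)_i/(K\mu)_i$ if $\mu_i>0$, and $u_i=0$ otherwise. Then $u^\top Kw=X$.

On the support of $\mu$ we have $2u_iu_l\le u_i^2\mu_l/\mu_i+u_l^2\mu_i/\mu_l$. Since $K$ is symmetric with nonnegative entries,

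$$u^\top Ku\le\sum_{i:\,\mu_i>0}u_i^2\frac{(K\mu)_i}{\mu_i}=X.$$

Finally, $K\succeq0$ gives $0\le(w-u)^\top K(w-u)\le w^\top Kw-2X+X$. $\square$

## B THE PROOFS OF LEMMA 2, THEOREM 3 AND COROLLARY 4

*Proof of Lemma 2.* It suffices to treat $m=0$. Write $\bar g=\Sigma\theta^{(0)}+\zeta$. Then $\mathbb E[\zeta\mid\theta^{(0)}]=0$ and $\mathrm M(\zeta)=\Gamma/N$, so $\mathrm M(\bar g)=\Sigma M\Sigma+\Gamma/N$.

Let $\delta_t=\theta^{(t)}-\theta^{(0)}$, and let $Z_t$ be the mean of $xx^\top-\Sigma$ over minibatch $t$. Eq. 1 becomes

$$\delta_{t+1}=P\delta_t-\alpha\bar g-\alpha Z_t\delta_t.$$

Put $u_t=\delta_t+S_t\bar g$. Since $S_{t+1}=PS_t+\alpha I$, we have

$$u_0=0,\qquad u_{t+1}=Pu_t-\alpha Z_t\delta_t.$$

The matrix $Z_t$ is centered and independent of $(\theta^{(0)},\bar g,u_t)$. By induction, $\mathbb E[u_t\mid\theta^{(0)},\bar g]=0$, and hence $\mathrm M(\delta_t)=\mathrm M(u_t)+S_t\mathrm M(\bar g)S_t$. It follows that

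$$\mathrm M(u_{t+1})=P\,\mathrm M(u_t)P+\frac{\alpha^2}b\mathrm C(\mathrm M(\delta_t))=\mathcal R(\mathrm M(u_t))+\frac{\alpha^2}b\mathrm C\big(S_t\mathrm M(\bar g)S_t\big).$$

Solving this recursion shows that $\mathrm M(u_t)$ is the third term in the lemma. Finally,

$$\theta^{(t)}=P^t\theta^{(0)}-S_t\zeta+u_t,$$

and the cross moments of these three terms vanish. $\square$

*Proof of Theorem 3.* Take diagonals in Lemma 2. The matrices $P$, $S_k$ and $\Sigma$ are diagonal, while $\mathrm C$ and $\mathcal R$ act on diagonals as $K$ and $R_b$. With $\mathbf m=\mathbf m(\theta^{(mT)})$ and $\gamma=K\mathbf m+\sigma^2\lambda$, we obtain

$$\mathbf m(\theta^{(mT+t)})=P^{2t}\mathbf m+S_t^2\gamma/N+U_t(\Sigma^2\mathbf m+\gamma/N).\tag{14}$$

This is Eq. 4 with $W_t=S_t^2+U_t$. For the second expression in Eq. 5, note that $U_{t+1}=R_bU_t+(R_b-P^2)S_t^2$. Thus $W_0=0$ and

$$W_{t+1}=R_bW_t+S_{t+1}^2-P^2S_t^2=R_bW_t+\alpha^2I+2\alpha PS_t.\qquad\square$$

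*Relation to the earlier formula.* Let $W'=\alpha^2\sum_{k<T}R_b^k$. Theorem 4 of [NAC] has additive term $\sigma^2W'\lambda/N$ and matrix

$$(R_b)^T+\frac{\alpha^2}b\sum_{k<T}R_b^{T-1-k}K(I-2P^k)+\frac1NW'K.$$

Telescoping gives $(R_b)^T=P^{2T}+\frac{\alpha^2}b\sum_{k<T}R_b^{T-1-k}KP^{2k}$. Since $(I-P^k)^2=S_k^2\Sigma^2$, that matrix equals $P^{2T}+U_T\Sigma^2+W'K/N$, as claimed in Section 3.

*Proof of Corollary 4.* Eqs. 4 and 5 give $W_T=\alpha^2T^2I+O(\alpha^3)$ and $\Lambda_T=I-2\alpha T\Sigma+O(\alpha^2)$. For small $\alpha$, the matrix $\Lambda_T$ has norm below one. The second moments at the snapshots therefore converge to

$$\frac{\sigma^2}N(I-\Lambda_T)^{-1}W_T\lambda=\frac{\alpha\sigma^2T}{2N}\mathbf 1+O(\alpha^2).$$

Multiplying by $\lambda^\top/2$ gives the first limit. SGD is the case $T=1$, $N=B$. $\square$

## C THE PROOF OF THEOREM 7

*Proof.* Write $\rho=\rho_B$, $y=Kw$ and $\mathcal I=\{i:w_i>0\}$. We may assume $\mathbf m_i(\theta^{(0)})>0$ for all $i\in\mathcal I$, since otherwise both lower bounds are zero.

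First suppose that the coefficients and batch sizes are deterministic, with $n$ samples in total. By Eq. 8, $\beta_{j,i}\le\mu_{j,i}/(K\mu_j)_i$ whenever $\mu_{j,i}>0$. Applying Lemma 13 to each sample and summing gives

$$\sum_{i\in\mathcal I}y_i^2\bar\beta_i\le\frac nt\,w^\top Kw.\tag{15}$$

For $i\in\mathcal I$ we have $y_i\ge K_{ii}w_i>0$. Put $\beta_i^*=Bw_i/y_i$. The eigenvalue equation for $w$ and this definition give

$$p_i^2+\frac{\alpha^2}{\beta_i^*}=\rho,\qquad \sum_{i\in\mathcal I}y_i^2\beta_i^*=B\,w^\top Kw.\tag{16}$$

The function $f_i(\beta)=\log(p_i^2+\alpha^2/\beta)$ is convex on $(0,\infty)$, because

$$f_i''(\beta)=\frac1{\beta^2}-\frac{p_i^4}{(p_i^2\beta+\alpha^2)^2}\ge0.$$

Its tangent at $\beta_i^*$ gives

$$f_i(\bar\beta_i)\ge\log\rho-\frac{\alpha^2y_i^2}{\rho B^2w_i^2}(\bar\beta_i-\beta_i^*).$$

Multiply by $tw_i^2$ and sum over $\mathcal I$. Using $\sum_iw_i^2=1$, Lemma 12 and Eqs. 15–16, we obtain

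$$\log\frac{\Phi(\mathbf m(\theta^{(t)}))}{\Phi(\mathbf m(\theta^{(0)}))}\ \ge\ t\sum_{i\in\mathcal I}w_i^2f_i(\bar\beta_i)\ \ge\ t\log\rho-\frac{\alpha^2\,w^\top Kw}{\rho B^2}(n-tB).\tag{17}$$

This proves Eq. 6 when $n\le tB$.

For a randomized method, Eq. 17 holds conditionally on its coefficients and batch sizes. The conditional second moments in $\mathcal I$ are positive by Lemma 12, so the claim is trivial if one of the unconditional moments is infinite. Otherwise, Jensen's inequality bounds each $\log\mathbf m_i(\theta^{(t)})$ below by the expected logarithm of the conditional second moment. The right side of Eq. 17 is affine in $n$, and $\mathbb En\le tB$, so Eq. 6 follows.

The weighted AM–GM inequality gives $\lambda^\top\mathbf m\ge\prod_{i\in\mathcal I}(\lambda_i\mathbf m_i/w_i^2)^{w_i^2}$. Together with Eq. 6, this proves Eq. 7.

When Assumption 6 holds with equality, SGD has $\mathbf m(\theta^{(t)})=R_B^t\mathbf m(\theta^{(0)})$. The last two claims follow from $\|R_B\|_2=\rho$ and $R_Bw=\rho w$. $\square$

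## D THE PROOFS OF COROLLARY 8 AND PROPOSITION 9

*Proof of Corollary 8.* For Gaussian inputs, every entry of $K$ is positive. The same is true of $\Lambda_T$. Indeed, $\Lambda_1=R_N$, and for $T\ge2$ the $k=1$ term of $U_T$ is entrywise positive. By the Perron–Frobenius theorem, there is a vector $v>0$ with $\Lambda_Tv=\mathrm{spr}(\Lambda_T)v$.

Run one noiseless outer loop from a point with $\mathbf m(\theta^{(0)})=v$, omitting the minibatch that cancels. This is a $T$-step linear method with $TB_s$ samples. Since $\Phi$ is homogeneous of degree one, Eq. 6 gives $\mathrm{spr}(\Lambda_T)\ge(\rho_{B_s})^T$. If $T=1$, then $B_s=N$ and equality holds.

For $B>B_s$, let $w$ be the unit Perron vector of $R_B$. Then

$$\rho_{B_s}\ge w^\top R_{B_s}w=\rho_B+\alpha^2\Big(\frac1{B_s}-\frac1B\Big)w^\top Kw>\rho_B.$$

From a nonzero initial point, positivity of $\Lambda_T$ gives $\mathbf m(\theta^{(T)}_{\rm SVRG})\ge cv$ for some $c>0$. Hence $\mathbf m(\theta^{(mT)}_{\rm SVRG})\ge c\,\mathrm{spr}(\Lambda_T)^{m-1}v$. The SGD loss is $O(\rho_B^{mT})$, which proves the last claim. $\square$

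*Proof of Proposition 9.* These inputs satisfy $\mathrm{diag}\,\mathrm C(A)=K\,\mathrm{diag}A$ with

$$K=\eta\begin{pmatrix}0&1\\1&0\end{pmatrix},$$

which is not positive semidefinite. Eqs. 3–5 hold with this $K$.

As $\eta\to0$, we have $P=\mathrm{Diag}(0,1-\eta)$ and $S_k=\mathrm{Diag}(1,k+O(\eta))$ for $k\ge1$. Hence $U_T=O(\eta)$ and $(U_T)_{21}=\eta(T-1)/b+O(\eta^2)$. Eq. 4 gives

$$\Lambda_T=\begin{pmatrix}O(\eta)&\dfrac\eta N+O(\eta^2)\\[2mm] \eta\Big(\dfrac{T-1}b+\dfrac{T^2}N\Big)+O(\eta^2)&\ (1-\eta)^{2T}+\dfrac{\eta^2(T-1)}{bN}+O(\eta^3)\end{pmatrix}.$$

The Perron root $r$ of a nonnegative $2\times2$ matrix $A$ satisfies $(r-A_{11})(r-A_{22})=A_{12}A_{21}$. For both $\Lambda_T$ and $R_B$ we have $r-A_{11}=1+O(\eta)$. Therefore

$$\mathrm{spr}(\Lambda_T)=(1-\eta)^{2T}+\eta^2\Big(\frac{2(T-1)}{bN}+\frac{T^2}{N^2}\Big)+O(\eta^3),$$

$$(\rho_B)^T=(1-\eta)^{2T}+\frac{T\eta^2}{B^2}+O(\eta^3).$$

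With the stated parameters, the two coefficients of $\eta^2$ are $44/15$ and $50/15$. Both expressions are below one for small $\eta$. $\square$

## E THE PROOF OF THEOREM 10

*Proof.* Both algorithms have the form $\theta^{(k+1)}=P\theta^{(k)}-\alpha\nu_k$, where $\nu_k$ is the error of the gradient estimate. Summing the iterates gives

$$t\,\bar\theta^{(t)}=\sum_{k=1}^tP^k\theta^{(0)}-\sum_{k=0}^{t-1}S_{t-k}\nu_k.\tag{18}$$

Since $0\le p_i<1$, the first sum is bounded in $L^2$, and $S_k\to\Sigma^{-1}$.

*Lower bound for SVRG.* By stability, the snapshot moments converge to the fixed point $\mathbf m_\infty$ of Eq. 4. This vector is positive, because $\mathbf m_\infty\ge\sigma^2S_T^2\lambda/N$. Put $\ell=\lambda^\top\mathbf m_\infty$.

Apply Lemma 12 to one outer loop started with second moment $\mathbf m_\infty$. The output has the same second moment, so $p_i^2+\alpha^2/\bar\beta_i\le1$. Equivalently, $\lambda_i^2\bar\beta_i\ge h_i$.

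Eqs. 2 and 8 give $v_{j,i}\ge\lambda_i(\lambda^\top\mu_j+s_j^2\sigma^2)$. Hence $\sum_i\lambda_i^2\beta_{j,i}$ is at most $\ell/(\ell+\sigma^2)$ for each of the $N$ snapshot samples, and at most one for each of the $(T-1)b$ inner samples. Therefore

$$\tau\le\sum_i\lambda_i^2\bar\beta_i\le B_s-\frac NT\cdot\frac{\sigma^2}{\ell+\sigma^2}.$$

This proves $\tau<B_s$ and

$$\frac{T(\ell+\sigma^2)}N\ge\frac{\sigma^2}{B_s-\tau}.\tag{19}$$

In outer loop $m$ we have $\nu_k=\zeta_m+Z_k\delta_k$, where $\zeta_m$ is the snapshot error and $\delta_k=\theta^{(k)}-\theta^{(mT)}$, as in Appendix B. The variables $\theta^{(0)}$, $\zeta_m$ and $Z_k\delta_k$ have pairwise vanishing cross moments. Keeping only the snapshot errors of complete loops in Eq. 18 gives

$$t\,\mathbf m(\bar\theta^{(t)})\ge\frac1t\sum_{m=0}^{\lfloor t/T\rfloor-1}\Big(\sum_{k=mT}^{(m+1)T-1}S_{t-k}\Big)^2\mathbf m(\zeta_m).$$

The inner sum tends to $T\Sigma^{-1}$ as $t-mT\to\infty$. Also,

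$$\lim_{m\to\infty}\mathbf m(\zeta_m)=\frac{K\mathbf m_\infty+\sigma^2\lambda}N\ge\frac{\ell+\sigma^2}N\lambda.$$

Taking the Cesàro limit gives $\liminf_t t\lambda_i\mathbf m_i(\bar\theta^{(t)})\ge T(\ell+\sigma^2)/N$ for each $i$. Summing over $i$ and using Eq. 19 proves the lower bound.

*Upper bound for SGD.* Corollary 8 gives $\rho_B<1$, so the SGD moments converge to the fixed point $\mathbf m'$ of Eq. 3. Here the $\nu_k$ are martingale differences with $\mathbf m(\nu_k)\to(K\mathbf m'+\sigma^2\lambda)/B$. Eq. 18 therefore gives

$$g_i:=\lim_{t\to\infty}t\lambda_i\mathbf m_i(\bar\theta^{(t)})=\frac{\lambda_i\mathbf m_i'+\lambda^\top\mathbf m'+\sigma^2}{B}.$$

The fixed-point equation reads $(1-p_i^2)\mathbf m'_i=\alpha^2\lambda_ig_i$, that is, $\lambda_i\mathbf m_i'=h_ig_i$. Hence

$$Bg_i=h_ig_i+\sum_lh_lg_l+\sigma^2\le(1+\tau)\max_lg_l+\sigma^2.$$

Since $B>1+\tau$, it follows that $\max_ig_i\le\sigma^2/(B-1-\tau)$. Summing over $i$ gives the upper bound. The strict inequality in the theorem follows from $B-1>B_s$. $\square$

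## F THE PROOF OF THEOREM 11

*Proof.* Consider one round started with second moment $\mathbf m$. Let $\mathbf m^{(k)}$ be the second moment after $k$ steps, and put $\gamma^{(k)}=K\mathbf m^{(k)}+\sigma^2\lambda$ and $\gamma=\gamma^{(0)}$. We first show that the gradient noise stays within a fixed multiple of $\gamma$.

Let $D=\alpha^2(I-P^2)^{-1}=\mathrm{Diag}(h_i/\lambda_i^2)$ and $r=\lambda^\top\mathbf m+\sigma^2$. Then $\gamma_i=\lambda_i(\lambda_i\mathbf m_i+r)$. Since $h_i\le1$,

$$(KD\gamma)_i=h_i\gamma_i+\lambda_i\sum_lh_l(\lambda_l\mathbf m_l+r)\le\gamma_i+(1+\tau)\lambda_ir\le(\tau+2)\gamma_i.\tag{20}$$

Put $c=B'/(B'-\tau-2)$. We claim that $\gamma^{(k)}\le c\gamma$ for all $k$. This holds at $k=0$. If it holds before step $k$, Eq. 3 gives

$$\mathbf m^{(k)}=P^{2k}\mathbf m+\frac{\alpha^2}{B'}\sum_{j<k}P^{2(k-1-j)}\gamma^{(j)}\le\mathbf m+\frac c{B'}D\gamma.$$

By Eq. 20, $\gamma^{(k)}\le\big(1+c(\tau+2)/B'\big)\gamma=c\gamma$, which proves the claim.

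The output of the round is

$$\hat\theta=\frac1T\sum_{s=T}^{2T-1}P^s\theta^{(0)}-\sum_{k=0}^{2T-2}\Omega_k\nu_k,\qquad \Omega_k=\frac\alpha T\sum_{s=\max(T,k+1)}^{2T-1}P^{s-1-k}.$$

The gradient errors $\nu_k$ are martingale differences with $\mathbf m(\nu_k)=\gamma^{(k)}/B'$. Each $\Omega_k$ contains at most $T$ distinct powers of $P$, and $0\le p_i<1$. Hence $0\preceq\Omega_k\preceq S_T/T$. All these matrices are diagonal, so

$$\mathbf m(\hat\theta)\le P^{2T}\mathbf m+\frac{2T-1}{T^2(B'-\tau-2)}S_T^2\gamma\le P^{2T}\mathbf m+\frac1NS_T^2\gamma.$$

By Eq. 14, the right side is at most the second moment produced by one SVRG loop started from $\mathbf m$. The SVRG map in Eq. 4 is entrywise monotone. Induction over rounds proves the comparison.

Finally, suppose that SVRG is stable. Neither stability nor $\tau$ depends on $\sigma$, so Theorem 10 gives $\tau<B_s<N/T+b$. Thus $B'<3N/T+b+3$, and a round costs

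$$(2T-1)B'<6N+2T(b+3)\le6(N+2bT).\qquad\square$$
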